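# Personalized Prediction Under Well-Behaved Distributions: Improved Error Exponents And A Threshold At 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized prediction, a learner receives a query point and must return a sparse linear classifier together with a homogeneous halfspace that contains the query and on which the classifier is accurate. Huang and Juba gave a polynomial-time algorithm with conditional error $O(\mathrm{opt}^{1/4})+\epsilon$ under well-behaved marginals. Under the same assumptions, we obtain error $\tilde O(\mathrm{opt}^{3/5})+\epsilon$ for every query. The error drops to $\tilde O(\mathrm{opt}^{2/3})+\epsilon$ whenever the benchmark classifier errs on a constant fraction of the whole population, which is the situation that calls for personalization. In that situation the exponent $2/3$ is optimal: no polynomial-time algorithm achieves a larger one unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log n)})$. In particular, under this hypothesis, well-behaved marginals do not admit error nearly linear in $\mathrm{opt}$.

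## 1 Introduction

A rule simple enough for a person to inspect is rarely accurate on an entire population. It may still be very accurate on a large sub-population. Personalized prediction exploits this by choosing, for each query, both a simple rule and a *reference class* that contains the query. We ask how closely an efficient learner can approach the best such pair when the labels are arbitrary.

### 1.1 Background

Huang and Juba [HJ25b] studied this problem for $O(1)$-sparse linear classifiers and homogeneous halfspace reference classes. Their main theorem gives error $O(\mathrm{opt}^{1/4})+\epsilon$ under well-behaved marginals. For Gaussian marginals and no query, they had earlier obtained $\tilde O(\sqrt{\mathrm{opt}})$ [HJ25a]. They asked whether the exponent $1/4$ can be improved for a similarly broad family of distributions, and in particular whether $1/2$ is attainable. Their follow-up [HJ26] lists these two bounds as the known guarantees.

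### 1.2 Our Results

**PAC-learnability:** With no additional assumption, we achieve error
$$O\big(\mathrm{opt}^{3/5}\log^{4/5}(e/\mathrm{opt})\big)+\epsilon$$
in polynomial time (Theorem 4.1). The same algorithm achieves $\tilde O(\kappa^{-1/3}\mathrm{opt}^{2/3})+\epsilon$. Here $\kappa$ is the larger of the benchmark classifier's unconditional error and the angular margin of the query in the benchmark halfspace. The algorithm needs to know neither $\mathrm{opt}$ nor $\kappa$.

**Hardness:** For every $\alpha>0$, error $O(\mathrm{opt}^{2/3+\alpha})+\epsilon$ is unattainable in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log n)})$, even for constant $\kappa$ (Theorem 2.2). Under this hypothesis, the best exponent is exactly $2/3$ for constant $\kappa$, and it lies in $[3/5,2/3]$ in general.

**Organization:** Section 2 gives the definitions and the lower bound. Section 3 presents the reference class learner, and Section 4 applies it to personalized prediction. Section 5 describes what remains open. Full proofs are in the appendices.

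### 1.3 Technical Overview

Let $v$ be the benchmark normal vector and $w$ the current iterate of projected gradient descent. If the descent stops approaching $v$, then most mistakes in the halfspace of $w$ lie near the hyperplane $v^\perp$. When $\langle w,v\rangle$ is not small, they also lie near $w^\perp$. They therefore occupy a small parallelogram in the plane of $v$ and $w$. If their mass is $m$, the two-dimensional density bound gives roughly $m\lesssim(\mathrm{opt}/m)^2$, which explains the exponent $2/3$.

This argument fails at both extremes of the angle.

* When $w$ is close to $v$, the parallelogram is long. We *trim* the gradient by discarding the mistakes that lie deepest in the current halfspace. This localizes the gradient at the scale $\|w-v\|$, although that scale is unknown.
* When $w$ is nearly orthogonal to $v$, the mistakes are thin only in direction $v$. If $m\gg\mathrm{opt}^{3/5}$, their direction of least second moment must be close to $\pm v$, and we restart from it.

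For the lower bound, we hide a hard system of inequalities with margin $\gamma$ in a mixture component of weight about $\gamma^2$. This is the largest weight that the density bound allows for an arbitrary such system. It is hard to tell whether about a $\gamma$ fraction or a nearly constant fraction of the inequalities must fail. The resulting errors are about $\gamma^3$ and $\gamma^2$.

### 1.4 Related Works

The untrimmed gradient comes from [HJ25a], and the projection that preserves membership of the query comes from [HJ25b]. Tracking the correlation with $v$ follows [DKTZ22, HJ25b]. Localization to a band is a standard tool for noisy halfspaces [ABL17], and trimming is standard in robust statistics. Enumerating sparse classifiers from a sample follows [Jub17, HJ25a].

Constant-factor guarantees are known for ordinary halfspace classification under log-concave marginals [ABL17, Zhe26]. They control the error on both sides of the halfspace, so they do not bound our one-sided objective. For that objective, [HJ26] proves additive hardness under Gaussian marginals, which does not exclude error $O(\mathrm{opt})$.

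Our reduction encodes Label Cover by linear constraints, as in [ABSS97, DKM19]. For halfspaces with margin $\gamma$, [DKM19] proves hardness of the ratio $(1/\gamma)^{1/\mathrm{polyloglog}(1/\gamma)}$. We need a larger gap, at prescribed error levels, and prove it as an auxiliary step. That proof applies Nisan–Wigderson designs [NW94] and the reconstruction argument for Trevisan's extractor [Tre01, RRV02] to locally consistent distributions in the style of [SA90].

## 2 Preliminaries

### 2.1 Mathematical Notations

We assume $d\ge2$. Norms are Euclidean unless marked otherwise. We write $\bar u=u/\|u\|$, $\theta(u,w)$ for the angle between two vectors, and $x_{w^\perp}$ for the component of $x$ orthogonal to $w$. For a real number $t$, let $t_\pm=\max\{\pm t,0\}$. The homogeneous halfspace with normal $w$ is $h(w)=\{x:\langle x,w\rangle\ge0\}$. An $s$-sparse linear classifier has the form $\mathbf 1\{\langle a,x\rangle\ge t\}$, where $a$ has at most $s$ nonzero entries. The symbol $\log$ means $\log_2$.

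### 2.2 Personalized Prediction And Computational Challenges

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{0,1\}$, and let $q\neq0$ be the query. The goal is to minimize
$$\mathrm{err}(c,w)=\Pr_{\mathcal D}[c(x)\ne y\mid x\in h(w)]\qquad\text{subject to } q\in h(w).$$
If $q=0$, or there is no query, one runs the learner with $q=e_1$ and $q=-e_1$ and keeps the better result. For a benchmark pair $(c,v)$ with $\|v\|=1$, define
$$\kappa(c,v)=\max\big\{\Pr_{\mathcal D}[c(x)\ne y],\ \langle\bar q,v\rangle\big\}.$$

**Definition 2.1 (Well-Behaved Distributions [HJ25b]).** A distribution on $\mathbb R^d$ is $(K,U,L,R)$-well-behaved if the following hold.

1. $(\mathbb E|\langle x,u\rangle|^p)^{1/p}\le Kp$ for all unit $u$ and all $p\ge1$.
2. On every subspace $V$ of dimension one or two, the projected density at $z$ is at most $f(\|z\|)$, for some $f\le U$ with $\int_V\|z\|f(\|z\|)\,dz\le U$.
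3. Every one-dimensional marginal has density at least $L$ on $[-1,1]$.
4. Every halfspace containing the mean has probability at least $R$.

We treat the parameters as known constants and take $K,U\ge1$. Our algorithm uses only item 1, the bound $U$ on two-dimensional densities, and the consequence $\Pr[x\in h(w)]\ge L$ of item 3.

Upper bounds count arithmetic operations. The lower bound concerns randomized algorithms that read polynomially many bits of each example.

**Theorem 2.2 (Hardness Beyond 2/3).** *There are absolute constants $K,U,L,R$ with the following property. Fix $\alpha>0$ and $s\ge1$. Suppose an algorithm runs in time $\mathrm{poly}(d,1/\epsilon)$ on distributions with centered $(K,U,L,R)$-well-behaved marginals. Suppose that, with probability at least $2/3$, it returns a pair satisfying*
$$\mathrm{err}(\hat c,\hat w)\le O\big(\mathrm{err}(c,v)^{2/3+\alpha}\big)+\epsilon$$
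*for every $s$-sparse $c$ and unit $v$ with $\Pr[c(x)\ne y]\ge1/20$ and $\langle\bar q,v\rangle\ge1/2$. Then $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log n)})$. This holds even if $\hat c$ may be any efficiently computable classifier.*

The proof is in Appendix C. The table compares the error bounds, omitting the additive $\epsilon$.

| Setting | Previous upper bound | Our upper bound | Our hardness |
|---|---|---|---|
| Well-behaved | $O(\mathrm{opt}^{1/4})$ | $\tilde O(\mathrm{opt}^{3/5})$ | $\mathrm{opt}^{2/3+\alpha}$ |
| Well-behaved, $\kappa=\Omega(1)$ | $O(\mathrm{opt}^{1/4})$ | $\tilde O(\mathrm{opt}^{2/3})$ | $\mathrm{opt}^{2/3+\alpha}$ |

## 3 Learning Of Homogeneous Halfspace Reference Class

Our learner is deterministic. It succeeds on every sample with the following two properties.

**Definition 3.1 (Regular Sample).** Let $0<\eta\le1\le B$. A sample of $n$ points, with empirical distribution $\hat{\mathcal D}$, is $(\eta,B)$-regular if, for all unit vectors $u\ne\pm u'$ and all $a,b\ge0$,
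$$\mathbb E_{\hat{\mathcal D}}\big[\langle x,u\rangle^2\,\mathbf 1\{|\langle x,u\rangle|>B\}\big]\le\eta B^2,\tag{R1}$$
$$\Pr_{\hat{\mathcal D}}\big[|\langle x,u\rangle|\le a,\ |\langle x,u'\rangle|\le b\big]\le\frac{4Uab}{\sin\theta(u,u')}+\eta.\tag{R2}$$

Some sample points are marked as *mistakes*. Let $\mu$ be the measure that gives mass $1/n$ to each mistake. Throughout this section and Appendix A, the sample is $(\eta,B)$-regular, and $v$ is an unknown unit vector with
$$q\in h(v),\qquad\mu(h(v))\le\eta .$$

### 3.1 Algorithm Overview

Set
$$\Lambda=UB^2,\qquad\Delta=\frac{\eta^2}{UB},\qquad\lambda=\frac{\Delta}{4B^2},\qquad T=\Big\lceil\frac{8B^2}{\Delta^2}\Big\rceil .$$
For a unit vector $w$, take the mistakes in $h(w)$ and delete the $\lfloor2\eta n\rfloor$ with largest $\langle x,w\rangle$, or all of them if there are fewer. Call the remaining set $A(w)$. The *trimmed gradient* is
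$$g(w)=\int_{A(w)}x_{w^\perp}\,d\mu .$$
Let $\Pi u=u+\langle u,\bar q\rangle_-\,\bar q$ be the projection onto $h(q)$.

**Algorithm 1: RefClass$(\mu,\eta,B,q)$**

1. Let $\mathcal W_0=\text{TrimmedGD}(q)$.
2. For each $w\in\mathcal W_0$, find a unit vector $z_w$ that minimizes $\int_{A(w)}\langle x,z\rangle^2d\mu$ up to additive error $\eta B^2$. This is an eigenvector computation.
3. Let $\mathcal W$ be the union of $\mathcal W_0$, $\text{TrimmedGD}(-\int x\,d\mu)$, and all the lists $\text{TrimmedGD}(\pm z_w)$.
4. Return the $w\in\mathcal W$ with smallest $\mu(h(w))$.

**Algorithm 2: TrimmedGD$(u)$**

1. If $\Pi u=0$, return the empty list. Otherwise let $w^{(0)}=\overline{\Pi u}$.
2. For $i=1,\dots,T$, let $w^{(i)}=\overline{\Pi\big(w^{(i-1)}-\lambda g(w^{(i-1)})\big)}$.
3. Return $w^{(0)},\dots,w^{(T)}$.

### 3.2 Performance Analysis

**Theorem 3.2 (Reference Class).** *Algorithm 1 runs in time $\mathrm{poly}(n,d,B,1/\eta)$ and returns $w$ with $q\in h(w)$ and*
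$$\mu(h(w))\le\min\Big\{38\,\Lambda^{2/5}\eta^{3/5},\ \ 96\,\big(\Lambda^2\eta^2/\hat\kappa\big)^{1/3}\Big\},\qquad\hat\kappa=\max\{\mu(\mathbb R^d),\langle\bar q,v\rangle\}.$$

The proof, in Appendix A, combines four lemmas. Call a unit vector $w$ *stalled* if $\langle w,v\rangle\ge0$ and $\langle-g(w),v\rangle\le\Delta$. The descent reaches a stalled vector without losing its initial correlation with $v$.

**Lemma 3.3 (Descent).** *If $\langle u,v\rangle\ge0$ and $\Pi u\ne0$, then $\mathrm{TrimmedGD}(u)$ contains a stalled $w$ with $\langle w,v\rangle\ge\langle\bar u,v\rangle$.*

A stalled vector that is correlated with $v$ defines a good reference class.

**Lemma 3.4 (Error Of A Stalled Vector).** *If $w$ is stalled and $\langle w,v\rangle>0$, then $\mu(h(w))\le19\big(\Lambda\eta^2/\langle w,v\rangle\big)^{1/3}$.*

The last two lemmas supply correlated starting points.

**Lemma 3.5 (Spectral Restart).** *If $w$ is stalled and $\mu(h(w))>38\Lambda^{2/5}\eta^{3/5}$, then $|\langle z_w,v\rangle|\ge1/2$.*

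**Lemma 3.6 (Mean Start).** *Let $p=\mu(\mathbb R^d)$ and $u=-\int x\,d\mu$. If $p^2\ge256\Lambda\eta$, then $\langle\bar u,v\rangle\ge p/(128\Lambda)$.*

## 4 Application: Personalized Prediction

We run Algorithm 1 for every labeling of the sample by a sparse classifier and for every scale of the unknown optimum.

**Algorithm 3: PerPredict$(\mathcal D,q,s,\epsilon,\delta)$**

1. Let $\xi$ be a sufficiently small constant multiple of $\epsilon^2$. Draw $n$ examples, with $n$ as in Lemma B.1.
2. Build a list containing one $s$-sparse classifier for each labeling of the sample that such classifiers realize.
3. For each listed $c$, let $\mu_c$ be the measure of its mistakes. For each power of two $\eta\in[\xi,1]$, compute $\text{RefClass}(\mu_c,\eta,B_\eta,q)$, where $B_\eta=eK\ln(8/\eta)$.
4. Among the resulting pairs $(c,w)$, return one with smallest $\mu_c(h(w))$.

**Theorem 4.1 (Personalized Prediction).** *Let $\mathcal D$ have a well-behaved marginal, let $s=O(1)$, and let $\epsilon,\delta\in(0,1)$. Algorithm 3 runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ and returns an $s$-sparse $\hat c$ and a unit vector $\hat w$ with $q\in h(\hat w)$. With probability at least $1-\delta$, the following holds. For every $\mathrm{opt}\in(0,1]$, every $s$-sparse $c$ and every unit $v$ with $q\in h(v)$ and $\mathrm{err}(c,v)\le\mathrm{opt}$,*
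$$\mathrm{err}(\hat c,\hat w)\le C\min\left\{\mathrm{opt}^{3/5}\log^{4/5}\frac e{\mathrm{opt}},\ \ \frac{\mathrm{opt}^{2/3}}{\kappa(c,v)^{1/3}}\log^{4/3}\frac e{\mathrm{opt}}\right\}+\epsilon,$$
*where $C$ depends only on $K,U,L$.*

The proof is in Appendix B. The success event does not depend on $q$, so one sample serves all queries. Restricting the list to the constant classifier $1$ gives the same improvement of the reference class theorem of [HJ25b].

## 5 Limitations And Future Directions

A gap between $3/5$ and $2/3$ remains when the benchmark's unconditional error and the query's angular margin are both polynomially small in $\mathrm{opt}$. By Lemmas 3.3 and 3.4, any efficient way to find a starting point with constant correlation would close it.

We have not optimized the running time or the sample size, and both exceed those stated for the reference class learner of [HJ25b]. The classifiers must still be sparse. Finally, the lower bound uses Gaussian mixtures with narrow components. It does not apply to Gaussian or log-concave marginals, and we make no optimality claim for them.

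## Appendix A. Analysis Of Algorithm 1

For every unit $u$, set $S$ and $a\ge0$, regularity gives
$$\mu(|\langle x,u\rangle|>B)\le\eta,\qquad\int_S|\langle x,u\rangle|\,d\mu\le B(\mu(S)+\eta),\tag{1}$$
$$\mu(|\langle x,u\rangle|\le a)\le4UBa+2\eta.\tag{2}$$
Both parts of (1) follow from (R1). For (2), apply (R2) with $u'\perp u$ and $b=B$, and add the tail bound (1) for $u'$.

**Proof of Lemma 3.3.** We have $g(w)\perp w$, and (1) gives $\|g(w)\|\le2B$. Hence $\lambda\|g(w)\|\le1/2$. Since $\Pi$ is nonexpansive and fixes each iterate, every normalization is well defined. All iterates lie in $h(q)$.

For every vector $u'$ we have $\|\Pi u'\|\le\|u'\|$. Since $\langle q,v\rangle\ge0$, we also have $\langle\Pi u',v\rangle\ge\langle u',v\rangle$. In particular, $\langle w^{(0)},v\rangle\ge\langle\bar u,v\rangle$.

Suppose that $\langle w,v\rangle\ge0$ and $w$ is not stalled, and let $w'$ be its update. Since $\|w-\lambda g(w)\|\le1+2\lambda^2B^2$,
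$$(1+2\lambda^2B^2)\langle w',v\rangle\ge\langle w,v\rangle+\lambda\Delta .$$
Using $\langle w',v\rangle\le1$, we get
$$\langle w',v\rangle-\langle w,v\rangle\ge\lambda\Delta-2\lambda^2B^2=\frac{\Delta^2}{8B^2}.$$
This cannot happen $T+1$ times in a row. So some iterate is stalled, and the correlation increases until the first such iterate. ∎

**Lemma A.1 (Localization By Trimming).** *Let $w$ be stalled with $\mu(h(w))>8\eta$. Put $A=A(w)$, $m=\mu(A)$, $\theta=\theta(w,v)$ and $\rho=\|w-v\|$. Then $m\ge\mu(h(w))-2\eta>6\eta$, and*
$$\int_A\big(\cos\theta\,|\langle x,w\rangle|+|\langle x,v\rangle|\big)\,d\mu\le7\eta\rho B.\tag{3}$$

**Proof.** The bound on $m$ follows from the definition of $A$. Since $\mu(h(v))\le\eta$, we have $w\ne v$. Let $u=(w-v)/\rho$.

If $\langle x,w\rangle>\rho B$, then either $x\in h(v)$ or $\langle x,u\rangle>B$. By (1), there are at most $\lfloor 2\eta n\rfloor$ such mistakes, so trimming deletes all of them. Therefore
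$$0\le\langle x,w\rangle\le\rho B\quad\text{on }A.\tag{4}$$
It follows that $\langle x,v\rangle\le\rho B+\rho|\langle x,u\rangle|$ on $A$. Integrating over $A\cap h(v)$ and using (1) gives $\int_A\langle x,v\rangle_+\,d\mu\le3\eta\rho B$.

Now $-\langle x_{w^\perp},v\rangle=\cos\theta\,\langle x,w\rangle-\langle x,v\rangle$, and $-t=|t|-2t_+$ for every real $t$. Hence the left side of (3) equals
$$\langle-g(w),v\rangle+2\int_A\langle x,v\rangle_+\,d\mu\le\Delta+6\eta\rho B.$$
Finally, (2) and (4) give $6\eta<m\le4\Lambda\rho+2\eta$. Thus $\rho>\eta/\Lambda$, which implies $\Delta\le\eta\rho B$. ∎

**Proof of Lemma 3.4.** The claim is immediate if $\mu(h(w))\le8\eta$. Otherwise, use the notation of Lemma A.1 and let $a=14\eta\rho B/m$. By (3) and Markov's inequality, mass at least $m/2$ satisfies both $|\langle x,w\rangle|\le a/\cos\theta$ and $|\langle x,v\rangle|\le a$. By (R2) and $\eta<m/6$,
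$$\frac m3\le\frac{4Ua^2}{\cos\theta\sin\theta}=\frac{784\Lambda\eta^2}{m^2\cos\theta}\cdot\frac{\rho^2}{\sin\theta}.$$
Since $\rho^2/\sin\theta=2\tan(\theta/2)\le2$, we obtain $m^3\le4704\Lambda\eta^2/\cos\theta$. Hence $m\le17(\Lambda\eta^2/\cos\theta)^{1/3}$. Adding the trimmed mass, which is at most $2\eta$, proves the claim. ∎

**Proof of Lemma 3.5.** Lemma A.1 applies, and $m>36\Lambda^{2/5}\eta^{3/5}$. Since $\rho\le\sqrt2$, (3) gives $\int_A|\langle x,v\rangle|\,d\mu\le10\eta B$. Splitting at $|\langle x,v\rangle|=B$ and using (R1), we get $\int_A\langle x,v\rangle^2d\mu\le11\eta B^2$. Therefore $\int_A\langle x,z_w\rangle^2d\mu\le12\eta B^2$.

By Markov's inequality, each of the conditions
$$|\langle x,v\rangle|\le40\eta B/m,\qquad|\langle x,z_w\rangle|\le7B\sqrt{\eta/m}$$
fails on mass at most $m/4$ in $A$. If $z_w=\pm v$, we are done. Otherwise (R2) gives $m/3\le1120\Lambda(\eta/m)^{3/2}/\sin\theta(z_w,v)$, and so
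$$\sin\theta(z_w,v)\le\frac{3360\Lambda\eta^{3/2}}{m^{5/2}}\le\frac{3360}{7776}<\frac12 .$$
This implies $|\langle z_w,v\rangle|\ge 1/2$. ∎

**Proof of Lemma 3.6.** The hypothesis implies $p\ge8\eta$. By (2), mass at most $p/2$ has $|\langle x,v\rangle|\le p/(16UB)$. By (1), $\int\langle x,v\rangle_+\,d\mu\le2\eta B$. Hence
$$\langle u,v\rangle\ge\frac{p^2}{32UB}-4\eta B\ge\frac{p^2}{64UB}.$$
Also by (1), $\|u\|\le2Bp$. Dividing proves the claim. ∎

**Proof of Theorem 3.2.** There are $O(T^2)$ candidates, each computed in polynomial time, and all of them lie in $h(q)$. By Lemmas 3.3 and 3.4, any start $u$ with $\langle\bar u,v\rangle>0$ produces a candidate with
$$\mu(h(w))\le19\big(\Lambda\eta^2/\langle\bar u,v\rangle\big)^{1/3}.\tag{5}$$

*First bound.* By Lemma 3.3, $\mathcal W_0$ contains a stalled vector $w$. If $w$ violates the first bound, Lemma 3.5 shows that one of $\pm z_w$ has correlation at least $1/2$ with $v$. Then (5) gives a candidate of mass at most $24\Lambda^{1/3}\eta^{2/3}\le24\Lambda^{2/5}\eta^{3/5}$.

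*Second bound.* We may assume $\hat\kappa>0$. If $\hat\kappa=\langle\bar q,v\rangle$, apply (5) with $u=q$. Otherwise $\hat\kappa=p=\mu(\mathbb R^d)$. If $p^2\ge256\Lambda\eta$, combine (5) with Lemma 3.6 and use $19\cdot128^{1/3}<96$. If $p^2<256\Lambda\eta$, every halfspace has mass at most $p=(p^4/p)^{1/3}\le41(\Lambda^2\eta^2/p)^{1/3}$. ∎

## Appendix B. Analysis Of Algorithm 3

**Lemma B.1.** *For a suitable $n=d^3\xi^{-2}\,\mathrm{polylog}(d/(\xi\delta))$, the following hold with probability at least $1-\delta$.*

1. *For all linear classifiers $c$ and all $w$, the empirical probabilities of $\{c(x)\ne y\}$ and $\{c(x)\ne y,\ x\in h(w)\}$ are within $\xi$ of the true ones.*
2. *The sample is $(\eta,B_\eta)$-regular for every $\eta\in[\xi,1]$.*

**Proof.** Put $k=eK$. Markov's inequality for the moment of order $t/k$ gives $\Pr[|\langle x,u\rangle|>t]\le e^{-t/k}$ for unit $u$ and $t\ge k$. Thus, with probability at least $1-\delta/2$, every sample point has norm at most $X=k\sqrt d\ln(2nd/\delta)$.

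The events in item 1, together with all intersections of at most four halfspaces, form a class of VC dimension $O(d)$. By the VC inequality, with probability at least $1-\delta/2$, all their empirical probabilities are accurate to within $\xi'=O\big(\sqrt{(d+\log(1/\delta))/n}\big)$. Choose $n$ so that $\xi'X^2\le\xi/2$. This proves item 1.

It also proves (R2), because the event in (R2) is the preimage of a planar parallelogram of area $4ab/\sin\theta(u,u')$.

For (R1), let $Z=|\langle x,u\rangle|$ and $B=B_\eta\ge2k$. Under $\mathcal D$,
$$\mathbb E[Z^2\mathbf 1\{Z>B\}]=\int_0^\infty2t\Pr[Z>\max\{t,B\}]\,dt\le e^{-B/k}(B^2+2Bk+2k^2)\le\frac{\eta B^2}2 .$$
The empirical integrand vanishes for $t\ge X$. So the empirical integral exceeds the true one by at most $\xi'X^2\le\eta B^2/2$. ∎

**Proof of Theorem 4.1.** By Sauer's lemma, each set of $s$ coordinates supports at most $(n+1)^{s+1}$ labelings. They can be enumerated by adding one point at a time and testing both extensions by linear programming. Hence the running time is polynomial.

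Assume the conclusions of Lemma B.1, and fix $(c,v)$ as in the theorem. Some listed classifier has exactly the same sample mistakes as $c$, and $\mu_c(h(v))\le\mathrm{opt}+\xi$. Let $\eta$ be the least power of two that is at least $\min\{1,\mathrm{opt}+\xi\}$. Let $\beta$ be the bound of Theorem 3.2 for this call. By the final selection step,
$$\mathrm{err}(\hat c,\hat w)\le\frac{\min\{\beta,\mu_c(\mathbb R^d)\}+\xi}{L}.\tag{6}$$

If $\mathrm{opt}<\xi$, then $\xi\le\eta\le4\xi$, so $\beta=O(\xi^{3/5}\log^{4/5}(e/\xi))=O(\sqrt\xi)$. If $\Pr[c(x)\ne y]<2\xi$, then $\mu_c(\mathbb R^d)\le3\xi$. In both cases (6) is at most $\epsilon$.

In the remaining case, $\mathrm{opt}\le\eta\le4\,\mathrm{opt}$, $\Lambda=O(\log^2(e/\mathrm{opt}))$ and $\hat\kappa\ge\kappa(c,v)/2$. Substituting these into (6) proves the theorem. ∎

## Appendix C. Proof Of The Lower Bound

Fix a rational constant $0<\zeta\le1/100$. In this appendix $n$ is the size of a 3SAT formula, and all estimates are for sufficiently large $n$. We need the following auxiliary gap problem.

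**Proposition C.1.** *Given a formula of size $n$, one can compute in time $n^{O(\log n)}$ an integer $N$ with $n\le N\le n^{O(\log n)}$, a number $\gamma\in[N^{-1-5\zeta},N^{-1}]$, and a $\mathrm{poly}(N)$-time sampler for a random vector $\phi\in\mathbb R^{\{0,\dots,N\}}$ with $\|\phi\|\le2$. With $J=1+\log N$, they satisfy the following.*

* *If the formula is satisfiable, some unit $v$ has $v_0>0$, $\tan\theta(v,e_0)\le1/J$ and $\Pr[\langle\phi,v\rangle<\gamma]\le N^{-1+2\zeta}$.*
* *If it is unsatisfiable, every $w$ has $\Pr[\langle\phi,w\rangle\le0]\ge N^{-21\zeta}$.*

### C.1 Embedding Into A Well-Behaved Distribution

**Proof of Theorem 2.2.** We may assume $\alpha\le1/3$. Take $\zeta\le\alpha/40$ and apply Proposition C.1. Let $\sigma=\gamma/J\in[N^{-1-6\zeta},N^{-1}]$, let $q=e_0$, and fix a $1$-sparse classifier $c_0$. Let $G$ be a standard Gaussian vector independent of $\phi$. Generate an example as follows.

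* With probability $1-2\sigma^2$, set $x=G$. The label is a fair coin if $x_0\le-1$, and $c_0(x)$ otherwise.
* With probability $\sigma^2$, set $x=\phi+\sigma G$ and $y=c_0(x)$.
* With probability $\sigma^2$, set $x=-\phi+\sigma G$. The label is a fair coin.

*The marginal is well-behaved.* It is symmetric and has a density. So it is centered, every homogeneous halfspace has probability $1/2$, and $R=1/2$ works. The $L_p$ norm of a unit projection is at most $2+\sqrt p\le3p$, so $K=3$ works. The first component gives $L=1/5$. On a subspace of dimension $j\in\{1,2\}$, the density at distance $t$ from the origin is at most
$$e^{-t^2/2}+2\sigma^2(2\pi\sigma^2)^{-j/2}e^{-(t-2)_+^2/(2\sigma^2)}\le2e^{-(t-2)_+^2/2}.$$
This envelope satisfies item 2 of Definition 2.1 with an absolute constant $U$.

*Satisfiable case.* The classifier $c_0$ has unconditional error at least $(1-2\sigma^2)\Pr[G_0\le-1]/2\ge1/20$, and $\langle q,v\rangle\ge1/2$. Each of the events $\{G_0\le-1,\ G\in h(v)\}$ and $\{\sigma\langle G,v\rangle\ge\gamma\}$ forces a standard Gaussian to be at least $J$. Each therefore has probability at most $e^{-J^2/2}\le N^{-3}$. Hence
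$$\mathrm{err}(c_0,v)\le N^{-3}+\sigma^2(N^{-1+2\zeta}+N^{-3})\le3N^{-3+2\zeta}.$$
With $\epsilon=N^{-3}$, the assumed algorithm returns, with probability at least $2/3$, a pair of error
$$O(N^{-2-3\alpha+2\zeta})+N^{-3}=o(N^{-2-33\zeta}).$$

*Unsatisfiable case.* Given $\langle\phi,w\rangle\le0$, the point $-\phi+\sigma G$ lies in $h(w)$ with probability at least $1/2$. Every classifier errs on it with probability $1/2$. So every pair has error at least $\sigma^2N^{-21\zeta}/2\ge N^{-2-33\zeta}/2$.

Estimating the error of the returned pair to within $N^{-3}$ takes $\mathrm{poly}(N)$ fresh examples and separates the two cases. The Gaussians can be generated to the required precision with negligible statistical error. A constant number of repetitions then decides satisfiability with bounded error. ∎

### C.2 Locally Consistent Tables

A Label Cover instance is a bipartite multigraph with edge set $E$, alphabets $\Sigma$ on the left and $\{0,1\}^b$ on the right, and a map $\pi_e:\Sigma\to\{0,1\}^b$ for each edge. A labeling $X$ satisfies $e=(a,a')$ if $\pi_e(X_a)=X_{a'}$.

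We use the following result of [ALMSS98, Raz98]. For fixed $\zeta$, there is a polynomial-time reduction from 3SAT to Label Cover with constant alphabets. Satisfiable formulas give fully satisfiable instances. Unsatisfiable formulas give instances in which every labeling satisfies at most a $\zeta$ fraction of the edges. By duplicating all edges, we may assume $|E|\ge n$.

**Positions.** Let $\ell=\lceil\log|E|\rceil+b=\Theta(\log n)$. Fix a map $p\mapsto(e(p),z(p))$ from $\{0,1\}^\ell$ onto $E\times\{0,1\}^b$ whose fibers have size one or two. Introduce a label variable $X_a$ for each vertex and a bit variable $Z_p$ for each *position* $p\in\{0,1\}^\ell$.

**Design.** Choose a prime $k\in[\ell/\zeta,2\ell/\zeta]$ and put $r=k^2$, so that $\ell k\le\zeta r$. Let $L_1,\dots,L_r\subseteq[\ell]\times\mathbb F_k$ be the graphs of the affine functions on $\mathbb F_k$, restricted to $[\ell]$. Two distinct graphs share at most one cell, and each graph meets at most $\ell k$ others.

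A *seed* $\omega\in\{0,1\}^{[\ell]\times\mathbb F_k}$ defines the positions $p_i(\omega)=\omega|_{L_i}$. Put
$$I_i(\omega)=\{p_{j}(\omega'):\ j\ne i,\ \omega'\text{ agrees with }\omega\text{ outside }L_i\}.$$
This set contains $p_j(\omega)$ for all $j\ne i$, and it depends only on the bits of $\omega$ outside $L_i$. An index $j$ contributes two positions if $L_j$ meets $L_i$, and one otherwise. Hence $|I_i(\omega)|\le(1+\zeta)r$. Let $\mathcal F$ be the family of all these sets. Then $|\mathcal F|\le r2^{\zeta r}$.

**Contexts.** A *context* is a pair $(I,e)\in\mathcal F\times E$. For $e=(a,a')$, its variables are $X_a$, $X_{a'}$, and all $Z_p$ with $p\in I$ or $e(p)=e$. An assignment to them is *legal* if
$$\pi_e(X_a)=X_{a'},\qquad Z_p=\langle z(p),X_{a'}\rangle\bmod2\quad\text{whenever }e(p)=e.$$
Let $M=|\mathcal F||E|$ be the number of contexts, and let $N=2^{\lceil(1+3\zeta)r\rceil}$. Each context has at most $|\Sigma|2^{(1+\zeta)r}$ legal assignments. Since $r=\Theta(\log^2n)$, there are at most $N$ pairs of a context and a legal assignment, and
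$$r^3\le M\le N^{2\zeta},\qquad r\le\log N\le(1+4\zeta)r.$$

**Tables.** Give each such pair its own coordinate among $w_1,\dots,w_N$. A vector $w\in\mathbb R^{\{0,\dots,N\}}$ then specifies a signed table on the legal assignments of each context. Put $t(w)=w_0/M$. Let $W$ be the linear subspace defined by three requirements:

* unused coordinates among $w_1,\dots,w_N$ vanish;
* every table sums to $t(w)$;
* any two tables have the same marginal on their common variables.

**Lemma C.2 (Nearly Nonnegative Tables Are Spread Out).** *Suppose the formula is unsatisfiable. Let $w\in W$ have $t(w)=1$ and $\sum_{i\ge1}(w_i)_-\le1/M$. Then at least $N^{1-20\zeta}$ indices $i\in[N]$ have $w_i\ge1/(2N)$.*

**Proof.** For each context $C$, let $P_C$ be the normalized positive part of its table. It is within $2/M$ of that table in $\ell_1$. So any two of these distributions have marginals within $\vartheta=4/r^3$ in $\ell_1$ on their common variables. Write $H_C$ for Shannon entropy under $P_C$.

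*Step 1: labels are unpredictable.* Fix $I\in\mathcal F$. For $e=(a,a')$, write $P_e=P_{(I,e)}$ and
$$\mathrm{col}_e=\mathbb E_{Z_I\sim P_e}\sum_{y}P_e(X_{a'}=y\mid Z_I)^2 .$$
Draw $Z_I$ from $P_e$, and then draw $X_a$ and $X_{a'}$ independently from their conditional laws under $P_e$. By legality, this experiment satisfies $e$ with probability $\mathrm{col}_e$.

Now define a random labeling of the whole graph. Fix one edge $e^*$ and, for each vertex $a$, an incident edge $e_a$. Draw $Z_I$ from $P_{e^*}$. Then draw the labels independently, each from $P_{e_a}(X_a\mid Z_I)$. Conditional laws on null events are chosen arbitrarily.

For two laws $P,P'$ of a pair $(Z,X)$, the triangle inequality gives
$$\mathbb E_{Z\sim P}\|P(\cdot\mid Z)-P'(\cdot\mid Z)\|_1\le2\|P-P'\|_1.$$
Replace first the law of $Z_I$ and then the two conditional laws. This shows that, on each edge, the two experiments differ by at most $\vartheta+2\vartheta+2\vartheta$ in $\ell_1$. By the soundness of Label Cover,
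$$\mathbb E_e\,\mathrm{col}_e\le\zeta+5\vartheta\le2\zeta .$$

*Step 2: a random position has high entropy.* A bit $Z$ with $\mathbb E(-1)^Z=\beta$ has entropy at least $1-\beta^2$. By Parseval's identity, the squared conditional bias of $\langle z,X_{a'}\rangle \bmod 2$, averaged over $z$ and $Z_I$, equals $\mathrm{col}_e$. For uniform $p$, the law of $(e(p),z(p))$ is at most twice the uniform law. Hence, for every $I\in\mathcal F$,
$$\mathbb E_p\,H_{(I,e(p))}(Z_p\mid Z_I)\ge1-4\zeta.\tag{7}$$

*Step 3: some context has high entropy.* For a seed $\omega$, let $Y_i=Z_{p_i(\omega)}$ and $C_i=(I_i(\omega),e(p_i(\omega)))$. Every $C_i$ contains all of $Y_1,\dots,Y_r$.

Two laws on at most $2^r$ points that are within $\vartheta\le 1/2$ in $\ell_1$ have entropies within $\vartheta\log(2^r/\vartheta)$ [CT06, Theorem 17.3.3]. Here this is at most $8/r^2$. A conditional entropy is a difference of two entropies, so the chain rule gives
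$$H_{C_1}(Y_1,\dots,Y_r)\ge\sum_{i=1}^r H_{C_i}(Y_i\mid Y_{<i})-\frac{16}r\ge\sum_{i=1}^r H_{C_i}\big(Y_i\mid Z_{I_i(\omega)}\big)-\frac{16}r .$$
The second inequality holds because $Y_{<i}$ is a function of $Z_{I_i(\omega)}$.

For uniform $\omega$, the position $p_i(\omega)$ is uniform and independent of $I_i(\omega)$. Averaging and applying (7), we find a context $C$ with $H(P_C)\ge(1-5\zeta)r$.

*Step 4: counting.* Let $S$ be the set of assignments that have $P_C$-probability at least $1/(2N)$. Then $P_C(S)\ge1/2$, and so
$$H(P_C)\le1+\tfrac12\log|S|+\tfrac12\log N.$$
Therefore $\log(|S|/N)\ge-18\zeta r-2\ge-20\zeta\log N$. The positive part of the table has mass at least one, so each assignment in $S$ has table entry at least $1/(2N)$. ∎

### C.3 The Tests

Checking a single coordinate would miss a few large negative entries. Averages of random length detect them.

**Lemma C.3 (Testing Nonnegativity).** *Let $\tau=1/(2JMN)$. Choose $j$ uniformly from $\{1,2,4,\dots,N\}$, and choose $i_1,\dots,i_j$ independently and uniformly from $[N]$. If $\sum_{i\ge1}w_i=M$ and $\nu:=\sum_{i\ge1}(w_i)_->1/M$, then*
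$$\Pr\Big[\frac1j\sum_{l\le j}w_{i_l}\le-\tau\Big]\ge\frac1{64J^2M^2}.$$

**Proof.** The total positive mass is $Q=M+\nu\le2M^2\nu$. Sort the negative parts as $a_1\ge a_2\ge\cdots$. Since $\sum_{f\le N}1/f\le J$, some $f$ has $fa_f\ge\nu/J$. Put $a=a_f$, and let $F$ be the set of the $f$ most negative coordinates. Note that $fa\le\nu\le Q$.

With probability $1/J$, the length $j$ is the largest power of two not exceeding $1+aN/(4Q)$. Condition on this choice. Then $j\ge aN/(8Q)$.

Fix $l\le j$. By Markov's inequality, the positive parts of the other $j-1$ entries sum to more than $a/2$ with probability at most $1/2$. Some other index lies in $F$ with probability at most $(j-1)f/N\le1/4$. So, with probability at least $f/(4N)$, the index $i_l$ is the only one in $F$ and the sum of all $j$ entries is at most $-a/2$.

These $j$ events are disjoint. Their union has probability at least
$$\frac{jf}{4N}\ge\frac{fa}{32Q}\ge\frac1{64JM^2}.$$
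It remains to check that $a/(2j)\ge\tau$. If $j=1$, this follows from $a\ge\nu/(JN)$. If $j\ge2$, then $j\le2(j-1)\le aN/(2Q)$, so $a/(2j)\ge Q/N\ge\tau$. ∎

**Proof of Proposition C.1.** Let $\varphi$ be one of the following three linear functionals, each chosen with probability $1/3$:
$$t(w),\qquad\tau\,t(w)+\frac1j\sum_{l\le j}w_{i_l},\qquad\tau\,t(w)-w_i .$$
The indices in the second are drawn as in Lemma C.3, and $i$ is uniform in $[N]$. Each functional has Euclidean norm at most $2$. Define $\phi$ by $\langle\phi,w\rangle=\varphi(\Pi_Ww)$, where $\Pi_W$ is the orthogonal projection onto $W$. This projection is a rational matrix computable in time $\mathrm{poly}(N)$, and $\|\phi\|\le2$. Set
$$\gamma=\frac{\tau}{2M}=\frac1{4JM^2N}\in[N^{-1-5\zeta},N^{-1}].$$

*Satisfiable case.* A satisfying labeling determines all the bits $Z_p$, and hence one legal assignment in each context. Let $w^*$ equal $1$ on these $M$ coordinates, $M$ on coordinate $0$, and $0$ elsewhere. Then $w^*\in W$, $t(w^*)=1$, $\|w^*\|\le2M$ and $\tan\theta(w^*,e_0)=M^{-1/2}\le1/J$. We have $\varphi(w^*)\ge\tau$ unless the third test selects one of the $M$ nonzero coordinates. This has probability at most $M/N\le N^{-1+2\zeta}$. Take $v=w^*/\|w^*\|$.

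*Unsatisfiable case.* It suffices to consider $w\in W$. If $t(w)\le0$, the first functional is nonpositive. Otherwise rescale so that $t(w)=1$, which gives $\sum_{i\ge1}w_i=M$.

If the negative mass exceeds $1/M$, Lemma C.3 shows that the second functional is nonpositive with probability at least $1/(64J^2M^2)\ge N^{-20\zeta}$. If it does not, Lemma C.2 and $\tau\le1/(2N)$ show that the third is nonpositive with probability at least $N^{-20\zeta}$. In every case,
$$\Pr[\langle\phi,w\rangle\le0]\ge\tfrac13N^{-20\zeta}\ge N^{-21\zeta}.$$
∎
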